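# Towards Understanding Why More Labels Can Undo Mask-Reconstruction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Zhou and Yan explain mask-reconstruction pretraining (MRP) on $k$-class multi-view data in two steps. Pretraining gives every feature its own kernels, and fine-tuning on any $N\ge k$ labels then gives an almost perfect classifier. We grant the first step and ask how many labels the second needs. The answer is not monotone. Suppose there are $n$ labels per class and each input contains about $2s$ weak features of other classes. Starting from a perfect encoder, with equal learning rates in both layers, fine-tuning has negligible test error when $\log^2k\le n\ll s/\log^2k$ and when $n\gg s\log\log k$. For $s/\log^2k\ll n\ll s$, it fits the training set but can misclassify 99% of fresh examples from the same distribution. On the same labels, both linear probing and supervised training from scratch have vanishing error. We locate the lower edge of this window exactly and the upper edge up to a factor $\log\log k$. Since $s$ may be a power of $k$, fine-tuning can fail with polynomially more labels than linear probing needs.

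## 1 Introduction

MRP methods such as MAE [1] train an encoder to reconstruct masked inputs. The encoder is then fine-tuned, together with a new linear head, on labeled data. A main attraction of this pipeline is that it should need few labels.

Pan, Zhou and Yan [2] study the pipeline in the multi-view model of Allen-Zhu and Li [3]. Their Theorem 1 says that pretraining captures all $2k$ features, with at most one feature per kernel. Their Theorem 2 says that fine-tuning on any $N\ge k$ labels then has test error $e^{-\Omega(\log^2k)}$. Supervised learning (SL), by comparison, misclassifies half of the single-view data [3]. About $k\log k$ labels are needed just to see every class, so the label bound needs a logarithmic correction. One might expect that to be the only loss. We show that it is not.

**Contributions.** Write $N=nk$. For one explicit multi-view distribution, a perfect encoder and equal learning rates, we prove the following for $n,s\le k^{0.01}$.

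| Labels per class | Test error after fine-tuning |
|---|---|
| $\log^2k\le n\le cs/\log^2k$ | $e^{-\Omega(\log^2k)}$ |
| $Cs/\log^2k\le n\le s/C$ | at least $0.99$ |
| $n\ge Cs\log\log k$ | $e^{-\Omega(\log^2k)}$ |

Firstly, we prove the lower bound in the middle row (Theorem 1). It persists for any polynomial training time, and it also occurs at the step sizes of [2]. Every kernel stays aligned with its feature throughout. Thus capturing and retaining all features does not imply the downstream guarantee of [2].

Secondly, we show that the window is essentially tight (Theorem 2), and we compute the exact threshold at its lower edge (Theorem 3).

Finally, inside the window the comparison with SL is reversed. The supervised network of [3], trained from scratch on the same labels, has vanishing error (Theorem 4).

## 2 Related Works

**MRP analysis.** Later theory studies the alignment induced by masking [4], attention patterns [5] and mask resampling [6]. Njaradi et al. [7] analyze the label requirements of linear probing. Our question concerns training both layers, for which [2] is the closest work.

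**Fine-tuning analysis.** Kumar et al. [8] prove that fine-tuning a linear network can distort perfect features. Their error lies outside the span of the training inputs, and once the sample spans the data they find fine-tuning better in distribution. Here there is no distribution shift, and every feature is seen many times. Lippl and Lindsey [9] and Anguita et al. [10] characterize the implicit bias of fine-tuning in diagonal linear networks. The latter obtain learning curves by the replica method.

**Overfitting.** A bias towards sparsity can harm generalization [11, 12], and more data can hurt least squares near the interpolation threshold [13]. Our window has a different cause: one kernel is shared by the outputs of many classes. To our knowledge, no earlier result shows fine-tuning of a perfect encoder passing from vanishing error to error near one and back as labels are added.

Our proofs borrow the explicit two-layer linear solution of Saxe et al. [14], the expansion of weights in training patches of Cao et al. [15], and the doubling argument of [3].

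## 3 Problem Setup

All limits are as $k\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 Multi-View Data Distribution

There are $2k$ orthonormal features $v_j\in\mathbb R^d$, two for each class. Let $y(j)$ be the class of feature $j$.

**Definition 1.** Fix laws $\pi_j$ on $[0.2,0.4]$, and let $b_j=\mathbb E_{\pi_j}z^2$. An example $(X,y)$ is generated as follows.

1. Draw $y$ uniformly from $[k]$.
2. Under the multi-view law $\mathcal D_m$, both features of $y$ have strength $Z_j=1$. Under the single-view law $\mathcal D_s$, a random one of the two has strength $k^{-0.01}$ instead.
3. Every other feature is present independently with probability $s/k$, with strength $Z_j\sim\pi_j$. We call these *background* features. Absent features have $Z_j=0$.
4. Each present feature occupies one patch $Z_jv_j+\xi$, with independent $\xi\sim\mathcal N(0,\nu^2I/d)$. All other patches are zero.

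The data distribution is $\mathcal D=(1-\mu)\mathcal D_m+\mu\mathcal D_s$.

This is the model of [2, Definition 1] with one patch per feature and no feature noise.

For a constant $f\in(0,1)$, our *hard instance* $\mathcal D^f$ calls the first $\lceil fk\rceil$ classes and their features *loud*, and the rest *quiet*. A loud feature has background strength $0.4$, so $b_j=0.16$. A quiet feature has background strength $0.2$ or $0.4$ with equal probability, so $b_j=0.1$. Within its own class, every feature is equally strong.

### 3.2 Pretrained Encoder and Fine-Tuning Framework

**Network architecture.** Fix an integer $q\ge3$ and $\varrho=1/\mathrm{polylog}(k)$. The smoothed ReLU $\phi(z)$ equals $0$ for $z\le0$, equals $z^q/(q\varrho^{q-1})$ on $[0,\varrho]$, and equals $z-(1-1/q)\varrho$ for $z\ge\varrho$. The classifier is
$$F_i(X)=\sum_{r=1}^Mu_{ir}\sum_{x\in X}\phi(\langle w_r,x\rangle),\qquad M\le k^{3/2}.$$

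**Pretraining.** Put $\sigma=k^{-0.6}$ if $q=3$, and $\sigma=k^{-0.45}$ otherwise.

**Definition 2.** An encoder is *perfect* if there are disjoint sets of kernels $\mathcal M_j$ and a constant $\Psi>0$ such that:

- $\psi_r:=\langle w_r,v_j\rangle\ge\varrho\log k$ for $r\in\mathcal M_j$, and $\sum_{r\in\mathcal M_j}\psi_r^2=(1+o(1))\Psi$ uniformly in $j$;
- $|\langle w_r,v_j\rangle|\le\sigma$ for $r\notin\mathcal M_j$, and $\|w_r\|\le\sigma\sqrt d$ for all $r$.

This is the structure asserted by [2, Theorem 1], with all features captured equally well. It is also a natural outcome of MAE. With keep probability $\theta$, the MAE loss of [2] on a patch $x$ is
$$\tfrac12\|x-\hat x\|^2+\tfrac{1-\theta}{2\theta}\|\hat x\|^2,\qquad \hat x=\sum_rw_r\phi(\langle w_r,x\rangle).$$
It is minimized at $\hat x=\theta x$. For noiseless patches and the plain ReLU, the kernels $\sqrt\theta\,v_j$ attain this minimum.

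**Fine-tuning.** As in [2], we start from $u=0$ and run gradient descent on the mean cross-entropy of $N=nk$ independent examples from $\mathcal D$. The encoder has step size $\eta_1$ and the head has step size $\eta_2$. Put $\lambda=\eta_1/\eta_2$, so that $\lambda=0$ is linear probing. Let $T(\epsilon)$ be the first step at which the training loss is at most $\epsilon$.

## 4 Main Results

**Assumption 1.**

1. $\log^2k\le n,s\le k^{0.01}$, $\ \mu\le k^{-2}$, $\ \nu\le1/\log k$ and $d\ge k^{10}$.
2. The initial encoder is perfect and independent of the labeled sample.
3. $0\le\lambda\le\mathrm{polylog}(k)$, $\ \frac{\eta_2}{k}(1+\frac sn)=o(\log k)$ and $\frac{\eta_1\eta_2}{k^2}(1+\frac sn)=o(1)$.

The last condition allows arbitrarily small steps. The results are governed by $n/s$ and by
$$\chi=\log k\,\sqrt{\frac{\lambda n}{n+s}}.$$
Each theorem holds with probability $1-o(1)$ over the labeled sample and, in Theorem 4, the initialization. Constants may depend on $q$ and $\Psi$.

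### 4.1 A Window of Sample Sizes in Which Fine-Tuning Fails

**Theorem 1 (Lower bound).** *Fix $f\in(0,1)$ and $A\ge3$, and let $T_A=\lfloor k^A/\eta_2\rfloor$. There is a constant $C$ such that the following holds on $\mathcal D^f$ under Assumption 1. If $n\le s/C$ and $\chi\ge C$, then:*

*(a) The training loss at step $T_A$ is at most $k^{2-A}$.*

*(b) At every step $T(1)\le t\le T_A$, the test errors on $\mathcal D_m$ and on $\mathcal D_s$ are both at least $1-f-o(1)$.*

*(c) At every step $t\le T_A$, we have $\langle w_r,v_j\rangle\ge(1-o(1))\psi_r$ for $r\in\mathcal M_j$, and $|\langle w_r,v_j\rangle|\le2\sigma$ for $r\notin\mathcal M_j$.*

The proof is in Appendix C. Feature $j$ occurs in about $n$ examples of its own class, and their gradients add up in a single head weight. It also occurs as background in about $ns$ examples, almost all with different labels, and their gradients go to different head weights. The kernels of feature $j$ therefore grow at an exponential rate proportional to
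$$\sqrt{n^2+nsb_j}.\tag{1}$$

When $n\ll s$, the background term dominates, so loud features outgrow quiet ones. Each training example is then fitted through its particular set of loud background features. On a fresh example, a loud background feature outvotes the true features of a quiet class.

### 4.2 Tightness of the Window

**Theorem 2 (Upper bound).** *There are constants $c,\delta>0$ such that the following holds for all laws $\pi_j$ under Assumption 1. If*
$$\frac{s}{n+s}\log(1+\chi)\le c,$$
*then $T(k^{-\delta})\le k^2/\eta_2$. At every step $T(1)\le t\le T(k^{-\delta})$, the test errors on $\mathcal D_m$ and on $\mathcal D_s$ are both $e^{-\Omega(\log^2k)}$.*

The proof is in Appendix D. The condition holds when $\chi\le c$, and also when $n\ge Cs\log\log k$. With Theorem 1 this gives the table in Section 1. It also shows that linear probing succeeds at every sample size in our range. So does fine-tuning with $\lambda\le c^2/\log^2k$. By Theorem 1, that ratio cannot be improved by more than a constant factor.

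The lower edge of the window is a sharp threshold. Put $a_L=0.4$, $a_Q=\sqrt{0.1}$ and
$$\Phi(x)=\Psi\big[fa_L\sinh(2a_Lx)+(1-f)a_Q\sinh(2a_Qx)\big],\qquad \Gamma(x)=\frac{a_Q\sinh(2a_Lx)}{a_L\sinh(2a_Qx)}.$$
Both functions are strictly increasing on $(0,\infty)$, with ranges $(0,\infty)$ and $(1,\infty)$. Define $\chi_s=\Phi(\Gamma^{-1}(5/2))$ and $\chi_m=\Phi(\Gamma^{-1}(5))$.

**Theorem 3 (Exact threshold).** *On $\mathcal D^f$, suppose Assumption 1 holds, $n/s\to0$ and $\chi\to\chi_*\in(0,\infty)$. At step $T(1)$, the test error on $\mathcal D_m$ tends to $0$ if $\chi_*<\chi_m$, and to $1-f$ if $\chi_*>\chi_m$. The same holds on $\mathcal D_s$ with $\chi_s$ in place of $\chi_m$.*

This is also proved in Appendix D. The overall error thus jumps at $n\sim\chi_m^2s/(\lambda\log^2k)$.

### 4.3 Comparison with Supervised Learning

The baseline of [3] is $F^{\rm SL}_i(X)=\sum_{r\le m}\sum_{x\in X}\phi(\langle w_{ir},x\rangle)$. Its known guarantee uses many more labels than we have, so we prove one for our range.

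**Theorem 4.** *Suppose Assumption 1(1) holds and $n\ge\log^qk$. Take $m=\lceil\log^2k\rceil$ and initialize $w_{ir}\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0^{q-2}=k^{-0.1}$. For any step size $\eta\le1$, there is $T\le k^2/\eta$ such that $T$ steps of gradient descent give training loss at most $k^{-0.04}$ and test error at most $\mu+e^{-\Omega(\log^2k)}$.*

The proof is in Appendix E.

**Comparison to the guarantee of [2].** That paper takes $\eta_2=\Theta(k)$, $\eta_1\ll\eta_2$ and $s=\mathrm{polylog}(k)$. Choose
$$\eta_2=k,\qquad\eta_1=k/\log k,\qquad s=\log^{q+1}k,\qquad n=s/\sqrt{\log k}.$$
Then Assumption 1(3) holds, $n/s\to0$ and $\chi\sim\log^{1/4}k$. Fine-tuning a perfect encoder has error at least $1-f-o(1)$, while SL has error $o(1)$.

The proof in [2] replaces sample averages by population averages. In the population, the background gradient of a feature is spread evenly over all $k$ classes, and the second term of (1) disappears.

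**Discussion on scope.** We assume the outcome of pretraining and do not analyze its dynamics. Theorem 2 covers training down to loss $k^{-\delta}$, while Theorem 1 covers every polynomial time. For large $\chi$, the range $s/C<n<Cs\log\log k$ remains open. Theorem 4 uses a larger initialization than [3]. All results are asymptotic, and we report no experiments.

## 5 Conclusion

On multi-view data, an encoder that captures every feature need not give a good fine-tuned classifier. With fewer labels per class than background features per input, fine-tuning amplifies features according to their strength in other classes. This creates a window of sample sizes in which almost all test inputs are misclassified. Below and above the window, we prove the error bound $e^{-\Omega(\log^2k)}$ proposed in [2].

## Appendix A. Outline and Proof Overview

Appendix B compares the network with a monotone recursion driven by the network's own residuals. Training then splits into two stages.

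**Initial stage.** While the correct logits are below $(1-\delta)\log k$, all residuals are nearly one, and the recursion can be solved explicitly. The imbalance between features arises here.

**Convergence stage.** The logits then grow only by a constant factor. We bound the total remaining residual of each example, and deduce that the weights also change only by a constant factor.

Appendices C and D apply this scheme to Theorems 1–3. Appendix E treats SL.

## Appendix B. Some Technical Results

Labeled examples are indexed by $a$, with strengths $Z_{aj}$ and patches $x_{aj}$. Class $i$ has $n_i$ of them. Put
$$h=\frac{\eta_2}N,\quad G_{ij}=\sum_{a:y_a=i}Z_{aj},\quad\omega_j^2=\sum_iG_{ij}^2,\quad\omega^2=n(n+s),\quad\epsilon_0=\log^{-1/3}k.$$
Assumption 1(3) says that $h(n+s)=o(\log k)$ and $h\sqrt\lambda\,\omega=o(1)$.

### B.1 Properties of the Sample

Call a labeled or fresh example *typical* if the following hold.

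- It has at most $3s$ features.
- For each class $i$, at most $\log k$ of its features are background in the other labeled examples of class $i$.
- Each of its noise vectors satisfies $\|\xi\|^2\le2\nu^2$ and $|\langle w_r^{(0)},\xi\rangle|\le\sigma$ for all $r$. The inner products of $\xi$ with all features and all other training noise vectors are at most $k^{-4}$ in absolute value.

**Lemma B.1.** *With probability $1-o(1)$:*

*(a) All labeled examples are multi-view, $n_i=(1+O(\epsilon_0))n$, and each feature occurs in at most $2ns$ examples.*

*(b) Each feature is background in at most two examples of any one class, and $\sum_{i\ne y(j)}G_{ij}^2=(1+O(\epsilon_0))nsb_j$.*

*(c) In each labeled example, the sum of $Z_{aj}^2$ over background features is $1+o(1)$ times its mean. On $\mathcal D^f$, this holds separately for loud and for quiet features.*

*(d) All labeled examples are typical. A fresh example from $\mathcal D_m$ or $\mathcal D_s$ is typical with probability $1-e^{-\Omega(\log^2k)}$.*

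*Proof.* We have $N\mu=o(1)$. A sum of independent $[0,1]$ variables with mean $\Omega(\log^2k)$ has relative deviation above $\epsilon_0$ with probability $e^{-\Omega(\log^{4/3}k)}$. This gives (a) and (c).

Now condition on the labels. Some feature is background three times in one class with probability at most $2k^2(2ns/k)^3=o(1)$. The variables $\min(G_{ij},0.8)^2$, $i\ne y(j)$, are independent with means $(1+O(ns/k))n_isb_j/k$. This gives (b).

The examples of one class have at most $6ns$ background features in total. An independent example has $\log k-2$ of these as background with probability at most $(6ns^2/k)^{\log k-2}$. The rest of (d) follows from Chernoff and Gaussian tail bounds. ∎

We work on this event from now on. It implies $G_{ij}\le0.8$ for $i\ne y(j)$, and
$$\frac{\omega_j^2}{\omega^2}=(1+O(\epsilon_0))\frac{n+sb_j}{n+s},\qquad\sum_jZ_{aj}G_{y_aj}=(1+o(1))K,\tag{2}$$
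where $K=2n+\frac sk\sum_jb_j\asymp n+s$. In particular, $0.19\le\omega_j/\omega\le1.01$.

### B.2 A Monotone Recursion

Let $p_{ai}(t)$ be the softmax output of the actual network, and let $\ell_a=1-p_{ay_a}$ be its residual. Put
$$g_{ij}=\sum_{a:y_a=i}\ell_aZ_{aj},\qquad R_a(t)=h\sum_{t'<t}\ell_a(t').$$
Starting from $U_{ij}=0$ and $W_j=1$, define
$$U_{ij}(t+1)=U_{ij}+hW_jg_{ij},\qquad W_j(t+1)=W_j+\lambda h\sum_iU_{ij}g_{ij},\tag{3}$$
with the right sides evaluated at step $t$. Set
$$\hat F_i(X)=\Psi\sum_jZ_jW_jU_{ij},$$
omitting the patch of strength $k^{-0.01}$ when $X$ is single-view. All these quantities are nondecreasing in $t$ and in every $g_{ij}(t')$.

Note that $U_{ij}=0$ when $G_{ij}=0$. Hence, if $X$ is typical and is not a labeled example of class $i$,
$$0\le\hat F_i(X)-\Psi\sum_{j:y(j)=i}Z_jW_jU_{ij}\le\Psi\log k\max_{j:y(j)\ne i}W_jU_{ij}.\tag{4}$$

Put $\tau_j=h\sqrt\lambda\,\omega_j=o(1)$. If all residuals were one, the solution of (3) would be
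$$W_j^\circ=\frac{(1+\tau_j)^t+(1-\tau_j)^t}2,\qquad U_{ij}^\circ=hG_{ij}\frac{(1+\tau_j)^t-(1-\tau_j)^t}{2\tau_j}.$$
Then $W_j^\circ U_{ij}^\circ=G_{ij}\gamma_j(t)$, where
$$\gamma_j(t)=\frac{(1+\tau_j)^{2t}-(1-\tau_j)^{2t}}{4\sqrt\lambda\,\omega_j}=\frac{ht}2\int_{-1}^1(1+\tau_jz)^{2t-1}dz.\tag{5}$$
For $\lambda=0$ these formulas are read as limits. Since $\ell_a\le1$, we always have $W_jU_{ij}\le G_{ij}\gamma_j(t)$.

Fix a constant $\delta\in(0,0.1]$. Let $L_a(t)=\Psi\sum_jZ_{aj}G_{y_aj}\gamma_j(t)$, and let $t_1$ be the first step with $\max_aL_a\ge(1-\delta)\log k$. Write
$$\gamma_j=\gamma_j(t_1),\qquad\bar\gamma=\max_j\gamma_j,\qquad x=\sqrt\lambda\,\omega ht_1,\qquad\kappa=\frac{ht_1}{1+x}.$$

**Lemma B.2.** *With constants independent of $\delta$:*

*(a) $\max_aL_a(t_1)=(1-\delta+o(1))\log k$.*

*(b) $e^{3x}\ge c\chi$, and $x\le C\log(1+\chi)=O(\log\log k)$.*

*(c) $(n+s)ht_1=O(\log k)$, $\ h=o(\kappa)$, and $k^{-0.02}\le\kappa\le1$.*

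*(d) $\gamma_j\le\gamma_{j'}\exp(2x|\omega_j-\omega_{j'}|/\omega)$ for all $j,j'$.*

*Proof.* By (5),
$$ht\le\gamma_j(t)\le hte^{2\tau_jt},\qquad\gamma_j(t+1)\le(1+1/t)(1+\tau_j)^2\gamma_j(t).$$
The step-size conditions therefore force $t_1\to\infty$, and (a) follows.

By (a) and (2), $\min_j\gamma_j\le C\log k/(n+s)$ and $\bar\gamma\ge c\log k/(n+s)$. Inserting these in the first formula of (5) gives $e^{0.19x}\le1+C\chi$ and $e^{3x}\ge c\chi$. This proves (b).

Part (c) follows from $\bar\gamma e^{-3x}\le ht_1\le\min_j\gamma_j$ and $h/\kappa=1/t_1+h\sqrt\lambda\,\omega$.

For (d), the binomial expansion shows that $\gamma_j$ increases with $\tau_j$. Moreover, $1+\tau'z\le(1+\tau'-\tau)(1+\tau z)$ for $0\le\tau\le\tau'<1$ and $|z|\le1$. Apply this inside the integral in (5). ∎

### B.3 The Network Follows the Recursion

Fix any constant $C_0\ge1$. Call step $t$ *good* if, for all $a$ and all $i\ne y_a$,
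$$R_a(t)\le R:=C_0ht_1,\qquad\hat F_i(X_a)\le0.45\log k.$$
All steps before a good step are good.

**Lemma B.3.** *Uniformly over good steps:*

*(a) $\langle w_r,v_j\rangle=(1+o(1))\psi_rW_j$ for $r\in\mathcal M_j$, and $|\langle w_r,v_j\rangle|\le2\sigma$ otherwise.*

*(b) $F_i(X)=(1+o(1))\hat F_i(X)\pm k^{-0.02}$ for all $i$ and all typical $X$.*

*(c) $\sum_{i\ne y_a}e^{F_i(X_a)}=(1+o(1))k$. Hence $1/\ell_a=1+(1+o(1))e^{F_{y_a}(X_a)}/k$.*

*(d) Let $y=y_a$ and $m_a=\Psi\sum_{j:y(j)\ne y}Z_{aj}W_jU_{yj}$. If $\hat F_y(X_a)=O(\log k)$, then*
$$F_y(X_a)=B_y+(1+o(1))m_a+o(1),$$
*where $B_y$ depends only on the class and the step.*

*Proof.* Let $(U^{[\beta]},W^{[\beta]})$ solve (3) with the increment of $U$ multiplied by $\beta$. Since $h\sum_tg_{ij}\le RG_{ij}$, we have $U^{[\beta]}_{ij}\le\beta RG_{ij}W_j^{[\beta]}$. Substituting this in the second equation gives
$$0\le\log W_j^{[\beta]}\le\beta\lambda R^2\omega_j^2=O\big(\beta(\log\log k)^2\big).\tag{6}$$
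In particular, $W_j$ and $U_{ij}$ are at most $k^{o(1)}$.

Also, $W_j^{[\beta]}$ is a polynomial in $\beta$ with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing in $\log\beta$. By (6) at $\beta=e$, the slope near $\beta=1$ is $O((\log\log k)^2)$. Thus
$$W_j^{[1\pm O(1/\log k)]}=(1+o(1))W_j.\tag{7}$$

For $r\in\mathcal M_j$, write $\alpha_r=\langle w_r,v_j\rangle$, and say that kernel $r$ *matches* the patches carrying feature $j$. We induct on the step, assuming these cruder bounds at all earlier steps:

- For $r\in\mathcal M_j$, $\alpha_r=(1\pm\frac12)\psi_rW_j$ and $|u_{ir}|\le2\psi_rU_{ij}+k^{-0.45}$. For the remaining kernels, $|u_{ir}|\le k^{-0.45}$.
- On typical inputs, unmatched pre-activations are at most $3\sigma$ in absolute value.
- $p_{ai}\le k^{-1/2}\ell_a$ for $i\ne y_a$.

*Unmatched patches.* Put $e_{ar}=\ell_au_{y_ar}-\sum_{i\ne y_a}p_{ai}u_{ir}$. Gradient descent gives
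$$w_r=w_r^{(0)}+\sum_{a,j}\zeta_{raj}x_{aj},\qquad\zeta_{raj}=\lambda h\sum_te_{ar}\,\phi'(\langle w_r,x_{aj}\rangle).$$
Here $|e_{ar}|\le2\ell_a\max_i|u_{ir}|$. So $|\zeta_{raj}|\le k^{o(1)}$ always, and $|\zeta_{raj}|\le k^{o(1)}\sigma^2$ when $r\notin\mathcal M_j$.

There are at most $3sN$ nonzero training patches. The inner products of size $O(k^{-4})$ therefore contribute at most $k^{-2}$ to any pre-activation. At most $2ns$ training patches carry a given feature. Hence an unmatched pre-activation or correlation moves by at most $k^{0.02+o(1)}\sigma^2+k^{-2}\le\sigma$. This proves the second induction bound and the second half of (a).

Since $\sigma^q\le k^{-1.8}$, unmatched patches add at most $k^{-1.78}$ to the output of a kernel. They add at most $k^{-0.2}$ to a logit. They move each $u_{ir}$ by at most $NRk^{-1.78}\le k^{-0.7}$ in total.

*Matched patches.* For $r\in\mathcal M_j$,
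$$|\zeta_{raj}|\le4\lambda R^2\omega_j\psi_rW_j+k^{-0.4}=O\big((\log\log k)^2/\omega\big)\psi_rW_j+k^{-0.4}.$$
Since $\omega\ge\log^2k$, the noise in a matched training patch satisfies
$$|\langle w_r,\xi\rangle|\le2\sigma+2\nu^2|\zeta_{raj}|\le\psi_rW_j/\log^3k.\tag{8}$$
For a fresh patch the bound is $2\sigma$. So at strength $z\ge0.2$ the pre-activation exceeds $\varrho$, we have $\phi'=1$, and the activation is
$$z\alpha_r-(1-1/q)\varrho+\langle w_r,\xi\rangle=(1\pm O(1/\log k))z\alpha_r.\tag{9}$$
The patch of strength $k^{-0.01}$ has activation at most $k^{-0.03+o(1)}$, because $q\ge3$.

*Updates.* Let $r\in\mathcal M_j$. Let $\tilde u_{ir}\ge0$ be the part of $u_{ir}$ contributed by matched patches in examples of class $i$. The remainder satisfies
$$|u_{ir}-\tilde u_{ir}|\le2nsRk^{-1/2+o(1)}+k^{-0.7}\le k^{-0.45}.$$
At most $2ns$ of the numbers $\tilde u_{ir}$ are nonzero, so $e_{ar}=\ell_a(\tilde u_{y_ar}\pm3k^{-0.45})$. Therefore $\alpha_r=\tilde\alpha_r\pm k^{-0.4}$, where
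$$\tilde\alpha_r=\psi_r+\lambda h\sum_t\sum_i\tilde u_{ir}g_{ij}.$$

By (9), each increment of $\tilde u_{ir}$ equals $(1\pm O(1/\log k))h\tilde\alpha_rg_{ij}$. By monotonicity, $\tilde\alpha_r/\psi_r$ lies between the two solutions in (7). Hence
$$\alpha_r=(1+o(1))\psi_rW_j,\qquad u_{ir}=(1+o(1))\psi_rU_{ij}\pm k^{-0.45}.$$
This proves the first induction bound and (a). Summing (9) against $u_{ir}$, and using $|\mathcal M_j|\le\mathrm{polylog}(k)$, proves (b).

*Softmax.* We have $\hat F_i(X_a)=0$ for all but $6ns^2$ classes. At a good step, the remaining wrong classes have $e^{F_i}\le k^{0.45+o(1)}$. This proves (c) and the third induction bound.

For (d), let $B_y$ be the sum of $u_{yr}(\alpha_r-(1-1/q)\varrho)$ over the kernels of the two features of class $y$. By (8), the noise in those two patches contributes $O(\hat F_y(X_a)/\log^3k)+o(1)$. ∎

### B.4 The Two Stages

For $t\ge t_1$, put
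$$\Delta_a=R_a(t)-R_a(t_1),\qquad D_{ij}=\sum_{a:y_a=i}Z_{aj}\Delta_a.$$

**Lemma B.4.** *Suppose step $t_1$ is good. With constants independent of $\delta$ and $C_0$:*

*(a) $T(1)>t_1$. At step $t_1$, we have $W_jU_{ij}=(1-o(1))G_{ij}\gamma_j$, $\ U_{ij}\asymp\kappa G_{ij}W_j$ and $\kappa W_j^2\asymp\gamma_j$.*

*(b) $W_j(t_1)D_{ij}\le U_{ij}(t)-U_{ij}(t_1)\le W_j(t)D_{ij}$. Hence between steps $t_1$ and $t$, $\hat F_{y_a}(X_a)$ increases by at least $\frac c\kappa\sum_jZ_{aj}\gamma_jD_{y_aj}$.*

*(c) If $\sum_iD_{ij}^2\le(D\kappa\omega)^2$, then $W_j(t)\le e^{CD(1+D)}W_j(t_1)$.*

*(d) Suppose $t$ is good, all $\Delta_a=O(\kappa)$, and $h(t-t_1)\ge\kappa k^\alpha$ for a constant $\alpha>0$. Then the training loss at step $t$ is at most $k^{-\alpha+o(1)}$.*

*Proof.* (a) Up to step $t_1$, Lemmas B.2(a) and B.3 give $\ell_a\ge1-k^{-\delta/2}$. In particular the loss exceeds one. So $(U,W)$ lies between the explicit solutions with steps $(1-k^{-\delta/2})h$ and $h$. These agree up to a factor $1+o(1)$, because $x=O(\log\log k)$. Finally,
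$$U_{ij}^\circ/W_j^\circ=G_{ij}\frac h{\tau_j}\tanh(t_1\operatorname{artanh}\tau_j)\asymp\kappa G_{ij}.$$

(b) Sum the first equation of (3), using that $W_j$ is nondecreasing, and apply (a).

(c) By (a) and (b), $U_{ij}\le(C\kappa G_{ij}+D_{ij})W_j$ at all steps in $[t_1,t]$. Hence
$$\log\frac{W_j(t)}{W_j(t_1)}\le\lambda\sum_i(C\kappa G_{ij}+D_{ij})D_{ij}\le\lambda\kappa^2\omega^2(CD+D^2).$$
Now use $\sqrt\lambda\,\kappa\omega=x/(1+x)\le1$.

(d) Each example has $\ell_a=O(k^{-\alpha})$ at some step in $[t_1,t)$. At that step $\hat F_{y_a}(X_a)\ge(1+\alpha-o(1))\log k$. By monotonicity this persists to step $t$, where we apply Lemma B.3(b) and (c). ∎

## Appendix C. Proof of Theorem 1

Take $\delta=0.1$. Constants in this section may depend on $f$ and $A$. They do not depend on how small $n/s$ is or how large $\chi$ is.

**Initial stage.** Assume $n/s\le10^{-3}$. By (2), $\omega_j/\omega\ge0.399$ for loud features, and $\omega_j/\omega\le0.32$ for quiet ones. By Lemma B.2(b), $x$ exceeds any given constant once $\chi$ is large enough. Then (5) and Lemma B.2(d) give
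$$\gamma_j=(1-o(1))\bar\gamma\quad(j\text{ loud}),\qquad\gamma_j\le Ce^{-0.15x}\bar\gamma\quad(j\text{ quiet}).\tag{10}$$

By Lemma B.1(c), the loud background features of each labeled example satisfy $\sum_jZ_{aj}^2\ge cs$. Thus $L_a(t_1)\asymp s\bar\gamma$, and so $\bar\gamma\asymp(\log k)/s$.

Suppose that $W_jU_{ij}\le EG_{ij}\gamma_j$ for all $i,j$ and some constant $E$. Then (4) gives
$$\hat F_i(X_a)\le CEn\bar\gamma\le CE\frac ns\log k\qquad(i\ne y_a).\tag{11}$$
With $E=1$, this shows that step $t_1$ is good when $n/s$ is small.

**Convergence stage.** By Lemma B.4(b), $\hat F_{y_a}(X_a)\ge c(\Delta_a/\kappa)\log k$. Choose a constant $D$ with $c(D-2)\ge A+3$, and take $C_0=1+D$. We show by induction that every step in $[t_1,T_A]$ is good and has $\Delta_a\le D\kappa$.

At a good step with $\Delta_a\ge(D-2)\kappa$, Lemma B.3 gives $\ell_a\le k^{-A-1}$. So if all steps before $t$ are good,
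$$\Delta_a(t)\le(D-2)\kappa+h+hT_Ak^{-A-1}\le D\kappa.$$
Thus $D_{ij}\le D\kappa G_{ij}$. Lemma B.4(a)–(c) now gives a constant $E=E(D)$ with
$$(1-o(1))G_{ij}\gamma_j\le W_jU_{ij}\le EG_{ij}\gamma_j.\tag{12}$$
By (11), step $t$ is good if $n/s$ is small enough. This completes the induction.

Part (c) of the theorem follows from Lemma B.3(a) and $W_j\ge1$. Part (a) follows from Lemma B.4(d) with $\alpha=A-1.5$.

**Test performance.** Let $T(1)\le t\le T_A$, so that $t>t_1$. With probability $1-f-o(1)$, a fresh example is typical, has a quiet label $y$, and contains a loud background feature $j$. By (4), (10) and (12),
$$\hat F_{y(j)}(X)\ge(0.4-o(1))\Psi n\bar\gamma,\qquad\hat F_y(X)\le E\Big(Ce^{-0.15x}+\frac{\log k}n\Big)\Psi n\bar\gamma.$$
For $\chi$ large enough, the second bound is at most $0.1\Psi n\bar\gamma$. Since $n\bar\gamma\ge k^{-0.01}$, Lemma B.3(b) gives $F_{y(j)}(X)>F_y(X)$. This proves (b). ∎

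## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

We choose $\delta$ small, and then the constant in the theorem small in terms of $\delta$. The constants $c,C$ below do not depend on $\delta$.

**Initial stage.** By (2), $|\omega_j-\omega_{j'}|/\omega\le C(\epsilon_0+\frac s{n+s})$. The hypothesis and Lemma B.2(b),(d) then give $\gamma_j\ge\bar\gamma/(1+\delta)$ for all $j$. By (2) and Lemma B.2(a),
$$\bar\gamma\asymp\frac{\log k}{n+s},\qquad2\Psi n\bar\gamma\le\log k.\tag{13}$$
By (4) and (13), step $t_1$ is good. Lemma B.4(a) gives $\hat F_{y_a}(X_a)\ge(1-3\delta)\log k$ at step $t_1$, for every $a$.

**Convergence stage.** Put $t_2=t_1+\lceil\kappa k^{2\delta}/h\rceil$ and $Q_y=\sum_{a:y_a=y}\Delta_a$. Call example $a$ *active* while $\hat F_{y_a}(X_a)\le(1+4\delta)\log k$. By Lemma B.4(b), an active example satisfies
$$Q_{y_a}+s\Delta_a\le C\delta\kappa(n+s).\tag{14}$$
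At a good step, an inactive example has $\ell_a\le k^{-3\delta}$. Such steps add only $o(\kappa)$ to $\Delta_a$ before step $t_2$. Any single step adds at most $h=o(\kappa)$.

We prove by induction on $t\in[t_1,t_2]$ that
$$Q_y\le\delta^{1/3}\kappa n,\qquad\Delta_a\le\begin{cases}\delta^{1/3}\kappa/2&\text{if }n\le s/\sqrt\delta,\\ C_1\kappa&\text{if }n>s/\sqrt\delta.\end{cases}\tag{15}$$
The constant $C_1\ge2$ is fixed below, independently of $\delta$, and we take $C_0=1+C_1$.

In either case, (15) and Lemma B.1(b) imply $\sum_iD_{ij}^2\le(CC_1\delta^{1/4}\kappa\omega)^2$. For small $\delta$, Lemma B.4 then gives $W_j(t)\le2W_j(t_1)$ and
$$W_jU_{y(j)j}=(1\pm0.01)n\bar\gamma,\qquad W_jU_{ij}\le CC_1\bar\gamma\quad(i\ne y(j)).\tag{16}$$
By (4) and (13), the step is good. Also $\hat F_{y_a}(X_a)=O(\log k)$. It remains to deduce (15) at a step from its validity at all earlier steps.

*Case $n\le s/\sqrt\delta$.* By (14), $\Delta_a\le(C\sqrt\delta+o(1))\kappa$. This gives both bounds in (15).

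*Case $n>s/\sqrt\delta$.* While some example of class $y$ is active, (14) bounds $Q_y$. Hence $Q_y\le(C\delta+o(1))\kappa n$, which is the first bound.

For the second, we show that no example carries much more than its share of $Q_y$. At each earlier step, Lemma B.4(a),(b) gives $m_a\ge cs\bar\gamma\Delta_a/\kappa$ and
$$\sum_{a':y_{a'}=y}m_{a'}\le\frac{C\bar\gamma}\kappa\sum_{j:y(j)\ne y}(\kappa G_{yj}+D_{yj})\le\frac{C\bar\gamma}\kappa\cdot3s(\kappa n_y+Q_y)\le Cns\bar\gamma.$$
These constants do not depend on $C_1$. So at least half of class $y$ has $m_{a'}\le Cs\bar\gamma$.

Choose $C_1$ so that $\Delta_a\ge(C_1-1)\kappa$ forces $m_a\ge2m_{a'}$ for all these $a'$. By Lemma B.3(c),(d), we then have $\ell_a\le2\ell_{a'}$ for each of them. Hence
$$\ell_a\le\frac4{n_y}\sum_{a':y_{a'}=y}\ell_{a'}.$$
Summing over steps gives $\Delta_a\le(C_1-1)\kappa+h+4Q_y/n_y\le C_1\kappa$. This proves (15).

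**Test performance.** By Lemma B.4(a),(d),
$$t_1<T(1)\le T(k^{-\delta})\le t_2\le k^2/\eta_2.$$
For a typical fresh example from either $\mathcal D_m$ or $\mathcal D_s$, (4) and (16) give
$$\hat F_y(X)\ge0.99\Psi n\bar\gamma,\qquad\hat F_i(X)\le0.82\Psi n\bar\gamma\quad(i\ne y).$$
Since $n\bar\gamma\ge k^{-0.01}$, Lemma B.3(b) shows that every such example is classified correctly. ∎

### D.2 Proof of Theorem 3

Fix a small $\delta$. Constants may depend on $f$ and $\chi_*$. Here $x=O(1)$, so all $\gamma_j\asymp(\log k)/s$. By (2) and (5),
$$\gamma_j=(1+o(1))\frac{\sinh(2\sqrt{b_j}\,x)}{2\sqrt{\lambda nsb_j}}.$$
The two class features of an example contribute $o(\log k)$ to $L_a(t_1)$. So do the background features that it shares with other examples of its class. By Lemma B.1(c), every $a$ therefore has
$$L_a(t_1)=\big(\Phi(x)/\chi_*+o(1)\big)\log k.$$
Hence $\Phi(x)\to(1-\delta)\chi_*$.

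Inequality (14) holds as before, and now gives $\Delta_a=O(\delta\kappa)$ up to step $t_2$. The induction closes because (11) keeps all wrong logits at $o(\log k)$. By Lemma B.4, $T(1)\in(t_1,t_2]$, and at that step
$$W_jU_{ij}=(1+O(\delta))G_{ij}\gamma_j.$$

With probability $1-o(1)$, a fresh example is typical, contains a loud background feature, and has no two background features of one class. The last event fails with probability $O(s^2/k)$.

Measure logits in units of $\Psi n\gamma_j$ for a quiet $j$. Up to a factor $1+O(\delta)$, the largest wrong logit is $0.4\,\Gamma(x)$. The correct logit is at least $\Gamma(x)$ for a loud label, so loud labels are predicted correctly. For a quiet label, the correct logit is $2$ under $\mathcal D_m$ and $1$ under $\mathcal D_s$. Taking $\delta$ small, and comparing $\Gamma(\Phi^{-1}(\chi_*))$ with $5$ and with $5/2$, proves the theorem. ∎

## Appendix E. Proof of Theorem 4

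Put $h=\eta/N$, $\ \Theta=\varrho^{q-1}\sigma_0^{2-q}$ and $T=\lceil\Theta/(h\log^{q-1}k)\rceil$. Then $k^{0.1-o(1)}\le hT\le k^{0.1}$.

With probability $1-o(1)$, all initial feature correlations are at most $\sigma_0\log k$ in absolute value. Also, each class has a kernel whose correlation with one of the class's features is at least $2\sigma_0$. In the definition of a typical example, replace the bound on initial noise correlations by $|\langle w_{ir}^{(0)},\xi\rangle|\le\sigma_0/4$. Lemma B.1 still holds, since $\nu\le1/\log k$.

Write $w_{ir}=w_{ir}^{(0)}+\sum_{a,j}\zeta_{iraj}x_{aj}$, where
$$\zeta_{iraj}=h\sum_t(\mathbf 1_{y_a=i}-p_{ai})\,\phi'(\langle w_{ir},x_{aj}\rangle).$$
We prove two statements by induction up to step $T$:

1. $p_{ai}\le k^{-1/2}$ for $i\ne y_a$.
2. On patches of typical inputs whose feature is not of class $i$, the pre-activations of $w_{ir}$ are at most $2\sigma_0\log k$ in absolute value.

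By the first statement, the coefficients with $y_a\ne i$ change any pre-activation by at most $k^{-0.3}=o(\sigma_0)$. The same is true of the inner products of size $O(k^{-4})$.

**Features of other classes.** Such a feature has at most two nonzero coefficients with $y_a=i$. Each is at most $hT(2\sigma_0\log k/\varrho)^{q-1}=O(\sigma_0)$. This proves the second statement. These patches add $o(1)$ to a logit.

**Features of class $i$.** For $y(j)=i$, define the nondecreasing quantities
$$\alpha_{irj}=\langle w_{ir}^{(0)},v_j\rangle+\sum_{a:y_a=i}\zeta_{iraj},\qquad S_i=\sum_{j:y(j)=i}\sum_r\phi(\alpha_{irj}).$$
A patch $zv_j+\xi$ has pre-activation $z\alpha_{irj}\pm\sigma_0/3$. For a training patch of class $i$, there is an additional term in $[0,2\nu^2(\alpha_{irj}-\alpha_{irj}^{(0)})]$.

The function $\phi$ is convex and 1-Lipschitz, and $\phi((1+\epsilon)z)\le(1+\epsilon)^q\phi(z)$. Hence, for typical multi-view $(X,y)$,
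$$F_y^{\rm SL}(X)=(1+o(1))S_y+o(1),\qquad0\le F_i^{\rm SL}(X)\le0.4S_i+o(1)\quad(i\ne y).\tag{17}$$
Classes with no feature in $X$ have logit $o(1)$.

**Upper bound on $S_i$.** While all $S_i\le1.2\log k$, (17) gives the first statement and $\sum_{i\ne y_a}e^{F_i^{\rm SL}(X_a)}\le3k$. One step raises $S_i$ by at most $4mnh\max_{a:y_a=i}\ell_a=o(1)$. Once $S_i\ge1.15\log k$, these residuals are at most $k^{-0.14}$, so the total further growth is $o(1)$. Thus $S_i\le1.2\log k$ throughout, and the induction closes.

**Lower bound on $S_i$.** While $S_i\le0.9\log k$, the residuals of class $i$ are at least $1/2$. A coordinate $\alpha=\alpha_{irj}\ge2\sigma_0$ then gains at least $(hn/3)\phi'(\alpha/2)$ per step. Summing its doubling times shows that $S_i$ passes $0.9\log k$ within $O((\Theta+\log k)/(hn))$ steps. This is $o(T)$, because $n\ge\log^qk$.

From then on, some $\alpha_{irj}\ge0.9\log k/(2m)$, so $\phi'(\alpha_{irj}/2)\ge k^{-o(1)}$. While $S_i\le1.05\log k$, the residuals of class $i$ are at least $k^{-0.06}$. So $S_i$ passes $1.05\log k$ within a further $k^{0.06+o(1)}/h=o(T)$ steps.

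At step $T$, every $S_i$ therefore lies in $[1.05\log k,\,1.2\log k]$. By (17), the training loss is at most $k^{-0.04}$, and every typical multi-view example is classified correctly. Single-view examples have probability $\mu$, which gives the stated error. ∎
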